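# Bārzdiņš' Conjecture Holds for Dense Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of recursive functions is *robustly* learnable if each of its images under general recursive operators can be identified in the limit. Bārzdiņš conjectured that every such class can be learned by searching a recursive list of total programs. Fulk refuted this. It is shown that the conjecture is nevertheless *true* for every dense class and for every class containing the constant functions. The exact boundary is also determined: a robustly learnable class can be enlarged to a counterexample if and only if no general recursive operator maps it onto a dense class. Hence Fulk's separation is not *strong* in the sense of Case, Chen and Jain. The main step is a new characterization of learning by enumeration: a class is so learnable just in case each of its images can be identified together with the functions of finite support. By contrast, the strong separation of behaviorally correct from explanatory learning is shown to have a robust witness.

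## 1 Introduction

This paper determines when a learner can go beyond enumeration, without relying on fragile codings, while keeping everything it already learns. We first explain the question informally and then describe the results and the earlier work.

A machine $\mathbf{Ex}$-*identifies* a function $f$ if, on being fed $f(0),f(1),\ldots$, it makes conjectures that settle on a program for $f$. The oldest way of doing this is *identification by enumeration* (Gold (1967)): keep a recursive list of programs for total functions, and conjecture the first one that fits the data. The classes learnable in this way form the learning class $\mathbf{Pex}$, also known as NUM.

Many classes in $\mathbf{Ex}$ lie outside $\mathbf{Pex}$. The standard example consists of the functions $f$ for which $f(0)$ is a program for $f$. Its learnability is fragile, since deleting the first value of each function produces the unlearnable class of all recursive functions. Bārzdiņš suspected that all examples are fragile. Write $\mathbf{RobEx}$ for the collection of classes all of whose images under general recursive operators are in $\mathbf{Ex}$. In its usual formalization, his conjecture says that

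$$\mathbf{RobEx}=\mathbf{Pex}. \tag{1}$$

Fulk (1990) refuted (1). Jain, Smith and Wiehagen (2001) went on to show that $\mathbf{RobEx}$ contains self-referential classes and supports an infinite mind change hierarchy.

Case, Chen and Jain (1992) pointed out that a bare separation of two learning classes may be of no use to the designer of a learner. The additional power might be available only to someone willing to abandon functions that are already being learned. They therefore call $\mathbf{LC}_1$ *strongly separated* from a larger learning class $\mathbf{LC}_2$ when

$$(\forall \mathcal C\in\mathbf{LC}_1)(\exists\mathcal C'\supseteq\mathcal C)[\mathcal C'\in\mathbf{LC}_2-\mathbf{LC}_1]. \tag{2}$$

They prove (2) for many pairs, including $\mathbf{Pex}$ and $\mathbf{Ex}$. They note that their improvements rest on self-reference, and they suggest looking for natural ones. Robustness is the field's usual test of naturalness, so one is led to ask whether Fulk's separation is strong.

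It is not. We prove that

$$\mathcal C\in\mathbf{RobEx}\iff\mathcal C\in\mathbf{Pex} \tag{3}$$

*whenever $\mathcal C$ is dense or contains the constant functions.* Here density means only that each finite binary sequence begins some member of $\mathcal C$. Thus every counterexample to (1) ceases to be one when the constant functions are added to it. For classes that include the polynomials, or the functions of finite support, Bārzdiņš was right.

We also find exactly which classes have this effect. Call a class *thick* if some general recursive operator maps it onto a dense class, and *thin* otherwise. Then, for every $\mathcal C\in\mathbf{RobEx}$,

$$(\exists\mathcal C'\supseteq\mathcal C)[\mathcal C'\in\mathbf{RobEx}-\mathbf{Pex}]\iff\mathcal C\text{ is thin}. \tag{4}$$

The closest earlier work is that of Ott and Stephan (2002). They observed that robustness still permits *topological* coding tricks. They excluded these by a stronger notion, hyperrobustness, in which a single machine must learn all images under all primitive recursive operators. They proved that the hyperrobustly $\mathbf{Ex}$-learnable classes are those in $\mathbf{Pex}$, and they obtained (3) for classes closed under finite variants. We keep Fulk's definition, allow a different machine for each image, and assume no closure property. Our result shows that topological sparseness is necessary in every counterexample.

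Zeugmann (1986) and Case, Jain, Stephan and Wiehagen (2004) confirmed versions of the conjecture for certain criteria more restrictive than $\mathbf{Ex}$. Stephan and Zeugmann (1999) showed that some particular natural classes are not robustly learnable. Jain and Stephan (2003) survey the subject. Unions of learnable classes, without robustness, are studied by Jain, Kötzing and Stephan (2016).

The proof of (3) uses an operator that passes on the values of its input with pauses between them. A pause lasts until a certain limiting computation has reproduced all the values passed on so far. Any machine that learns both the resulting functions and the functions of finite support yields a recursive bound on the pauses. From that bound we extract a list of total programs.

Finally, we consider behaviorally correct learning, which Jain (1999) separated robustly from $\mathbf{Ex}$. We show that this separation *is* strong. Together with Fulk's collapse of the anomaly hierarchies, our results decide the robust analog of each strong separation in Case, Chen and Jain (1992). Following their practice, we attach a brief interpretation to each main result.

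## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers and $\mathcal R$ is the set of total recursive functions. Calligraphic letters denote subsets of $\mathcal R$. We fix an acceptable programming system $\varphi$, a complexity measure $\Phi$ for it (Blum (1967)), and a recursive pairing bijection $\langle\cdot,\cdot\rangle$. The relation $\Phi_i(x)\le t$ is decidable, and it holds for some $t$ just in case $\varphi_i(x)$ is defined. We write $\eta=^n\theta$ if the partial functions $\eta,\theta$ differ on at most $n$ arguments, and $\eta=^*\theta$ if they differ on finitely many.

A *string* is a finite sequence of numbers, regarded as a finite function. It is *binary* if its values lie in $\{0,1\}$ and *ternary* if they lie in $\{0,1,2\}$. The same words apply to total functions. The length of $\sigma$ is $|\sigma|$, and $\#\sigma$ is the number of its nonzero entries. We write $\sigma\perp\tau$, and call the strings *incompatible*, if they disagree at a place where both are defined. Let $f[n]=(f(0),\ldots,f(n-1))$, and put

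$$\mathrm{Init}(\mathcal C)=\{f[n]\mid f\in\mathcal C,\ n\in N\},\qquad \mathcal C|\sigma=\{f\in\mathcal C\mid\sigma\subseteq f\}.$$

$\mathrm{CONST}$ is the class of constant functions, and

$$\mathcal Z=\{\sigma0^\infty\mid\sigma\text{ is a ternary string}\}.$$

*Operator* always means general recursive operator (Rogers (1967)). We present an operator $\Theta$ as a computable map from strings to strings such that $\sigma\subseteq\tau$ implies $\Theta(\sigma)\subseteq\Theta(\tau)$, and such that $\Theta(f)=\bigcup_n\Theta(f[n])$ is total for every total $f$. Equivalently, $\Theta(f)$ is computed by an oracle procedure that is total for every total oracle $f$. An *image* of $\mathcal C$ is a class $\Theta(\mathcal C)=\{\Theta(f)\mid f\in\mathcal C\}$.

### 2.2 Function Inference Paradigms

A *machine* is a total computable map from strings to programs. A procedure that reads a function and issues conjectures from time to time determines a machine: on $f[n]$, run the procedure for $n$ steps, or until it needs more data, and report its latest conjecture, or $0$ if there is none.

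**Definition 1** (Gold (1967); Bārzdiņš (1974); Blum and Blum (1975); Case and Ngo Manguelle (1979); Case and Smith (1983)) Let $a\in N\cup\{*\}$ and $f\in\mathcal R$.

(a) $f\in\mathbf{Ex}^a(\mathbf M)$ iff $\mathbf M(f[n])$ converges to a program $e$ with $\varphi_e=^af$.

(b) $f\in\mathbf{Bc}^a(\mathbf M)$ iff $\varphi_{\mathbf M(f[n])}=^af$ for all but finitely many $n$.

(c) $f\in\mathbf{Tex}(\mathbf M)$ iff $f\in\mathbf{Ex}^0(\mathbf M)$ and $\varphi_{\mathbf M(f[n])}$ is total for every $n$.

(d) $f\in\mathbf{Pex}(\mathbf M)$ iff $f\in\mathbf{Ex}^0(\mathbf M)$ and $\varphi_{\mathbf M(\sigma)}$ is total for every string $\sigma$.

For each of these criteria $\mathbf{LC}$, the corresponding learning class is $\{\mathcal C\mid(\exists\mathbf M)[\mathcal C\subseteq\mathbf{LC}(\mathbf M)]\}$. The superscript $0$ is omitted.

**Definition 2** (Fulk (1990); Jain, Smith and Wiehagen (2001)) $\mathbf{RobLC}=\{\mathcal C\mid(\forall\Theta)[\Theta(\mathcal C)\in\mathbf{LC}]\}$.

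The next theorem collects the known results we use.

**Theorem 3**

(a) *$\mathcal C\in\mathbf{Pex}$ iff there is a recursive $q$ such that every $\varphi_{q(i)}$ is total and $\mathcal C\subseteq\{\varphi_{q(i)}\mid i\in N\}$.*

(b) $\mathbf{Pex}\subseteq\mathbf{Tex}\subseteq\mathbf{Ex}\subseteq\mathbf{Ex}^*\subseteq\mathbf{Bc}$.

(c) *$\mathbf{RobEx}^*=\mathbf{RobEx}$, and $\mathbf{RobBc}^n=\mathbf{RobBc}$ for all $n\in N$.*

For (a) and (b), see Case and Ngo Manguelle (1979) and Case and Smith (1983). Part (c) is due to Fulk (1990).

By (a), $\mathbf{Pex}$ contains $\mathrm{CONST}$ and $\mathcal Z$, and it is closed under images and finite unions. Also, adding finitely many recursive functions to a class in $\mathbf{Ex}$ leaves it in $\mathbf{Ex}$, since a machine can try those functions first.

### 2.3 Thick and Thin Classes

**Definition 4**

(a) $\mathcal C$ is *dense* iff every binary string belongs to $\mathrm{Init}(\mathcal C)$.

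(b) $\mathcal C$ is *thick* iff it has a dense image. Otherwise it is *thin*.

(c) A *recursive perfect tree* is a computable map $T$ from binary strings to strings such that $T(\alpha0)$ and $T(\alpha1)$ are incompatible extensions of $T(\alpha)$, for every $\alpha$.

Part (a) covers density in Baire space as well as density in Cantor space. Supersets of thick classes are thick. Since operators compose, images of thin classes are thin.

**Proposition 5** *Each of the following implies that $\mathcal C$ is thick.*

(a) *$\mathrm{Init}(\mathcal C)$ contains the range of a recursive perfect tree.*

(b) *For some $x$, the set $\{f(x)\mid f\in\mathcal C\}$ has an infinite r.e. subset.*

PROOF. For (a), let $T$ be the tree. On input $f$, start with $\alpha$ empty and repeat the following. If $T(\alpha b)\subseteq f$ for some bit $b$, output $b$ and replace $\alpha$ by $\alpha b$. Otherwise output zeros forever. This operator maps every extension of $T(\alpha)$ to an extension of $\alpha$.

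For (b), take an infinite recursive subset $\{v_0<v_1<\cdots\}$ and an effective list $\beta_0,\beta_1,\ldots$ of the binary strings. Map $f$ to $\beta_k0^\infty$ if $f(x)=v_k$, and to $0^\infty$ if there is no such $k$. ∎

In particular, $\mathrm{CONST}$ is thick, and so is every nonempty class closed under finite variants.

## 3 Failure of Robust Strong Separation

Our main result is the following.

**Theorem 6** *If $\mathcal C$ is thick, then $\mathcal C\in\mathbf{RobEx}\iff\mathcal C\in\mathbf{Pex}$.*

Proposition 5 and Theorem 3(c) then give the next statement.

**Corollary 7** *If $\mathcal C\in\mathbf{RobEx}^*$ is dense or contains $\mathrm{CONST}$, then $\mathcal C\in\mathbf{Pex}$. Hence neither $\mathbf{Pex}$ nor $\mathbf{RobTex}$ is strongly separated from $\mathbf{RobEx}$.*

For a designer the message is as follows. Suppose that no finite pattern of data is ruled out in advance, that a final program is required, and that success should survive every effective transformation of the data. Then nothing is lost, as regards which classes can be learned, by using enumeration.

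We derive Theorem 6 from a characterization of $\mathbf{Pex}$ that applies to all classes.

**Theorem 8** $\mathcal C\in\mathbf{Pex}\iff(\forall\Theta)[\Theta(\mathcal C)\cup\mathcal Z\in\mathbf{Ex}]$.

**Corollary 9** *If $\mathbf{Pex}\subseteq\mathbf{LC}\subseteq\mathbf{Ex}$ and $\mathbf{LC}$ is closed under finite unions, then $\mathbf{RobLC}=\mathbf{Pex}$.*

The non-union theorem (Bārzdiņš (1974); Blum and Blum (1975)) exhibits a learnable class that cannot be learned together with the functions of finite support. Theorem 8 says that *every* class outside $\mathbf{Pex}$ has an image that cannot be learned together with them.

Two lemmas are needed. The first reduces the problem to binary functions. It uses the familiar diagonalization against bounded computations (see Blum (1967)).

**Lemma 10** *There is an operator $B$, all of whose outputs are binary, such that $B(\mathcal C)\in\mathbf{Pex}$ implies $\mathcal C\in\mathbf{Pex}$.*

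PROOF. Write $z(i,x)=2\langle i,x\rangle+1$. Define the binary function $B(f)$ by

$$B(f)(2\langle x,y\rangle)=1\iff f(x)=y,$$

$$B(f)(z(i,x))=1\iff[\Phi_i(z(i,x))\le f(x)\ \wedge\ \varphi_i(z(i,x))=0].$$

If $\Phi_i(z(i,x))\le f(x)$, then $B(f)$ and $\varphi_i$ differ at $z(i,x)$. Hence $\varphi_i=B(f)$ implies $f(x)<\Phi_i(z(i,x))$ for all $x$.

For total $\varphi_i$, let $v_i(x)$ be the least $y<\Phi_i(z(i,x))$ with $\varphi_i(2\langle x,y\rangle)=1$, or $0$ if there is none. Then $v_i$ is total, a program for it is computable from $i$, and $\varphi_i=B(f)$ implies $v_i=f$. Now apply Theorem 3(a). ∎

By the speed-up theorem (Blum (1967)), a recursive function need not have a fastest program. The second lemma shows that, from any program for $f$, one obtains a *revisable* prediction of $f(y)$ from $f[y]$ which settles as quickly as every program for $f$ halts, up to a constant threshold.

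**Lemma 11** *There is a total recursive function $A(e,\sigma,t)$ with the following properties.*

(a) *For all $e$ and $\sigma$, $\lim_tA(e,\sigma,t)$ exists.*

(b) *If $\varphi_e=\varphi_d=f\in\mathcal R$, then there is a $c$ such that*

$$(\forall y)(\forall t\ge\max\{c,\Phi_d(y)\})[A(e,f[y],t)=f(y)].$$

PROOF. Let $y=|\sigma|$. Call a program $i\le y$ *eligible* for $\sigma$ unless there is an $x<y$ with $\Phi_i(x)\le y$ and $\varphi_i(x)\ne\sigma(x)$. Form a list consisting of $e$, followed by the eligible programs in increasing order. Let $A(e,\sigma,t)=\varphi_i(y)$, where $i$ is the first program on the list with $\Phi_i(y)\le t$. If there is no such program, let $A(e,\sigma,t)=0$.

The list is finite and independent of $t$. As $t$ grows, the selected program can only be replaced by one earlier on the list. This proves (a).

For (b), choose $y_0\ge d$ so large that, for all $y\ge y_0$, every $i<d$ with $\varphi_i\not\subseteq f$ is ineligible for $f[y]$. Suppose $y\ge y_0$ and $t\ge\Phi_d(y)$. Program $d$ is eligible, so the selected program $i$ is either $e$ or an eligible program $i\le d$. In both cases $\varphi_i\subseteq f$, and the value returned is $f(y)$.

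Finally, take $c\ge\Phi_e(y)$ for all $y<y_0$. For these $y$, program $e$ is selected whenever $t\ge c$. ∎

PROOF OF THEOREM 8. The forward implication follows from the closure properties of $\mathbf{Pex}$.

Assume the right-hand side, and put $\mathcal D=B(\mathcal C)$. By Lemma 10 it suffices to show that $\mathcal D\in\mathbf{Pex}$. By assumption, some machine $\mathbf M$ $\mathbf{Ex}$-identifies $\mathcal D$.

*Definition of the operator $\Gamma$.* Given a total $f$, define $g=\Gamma(f)$ by recursion on $t$. Put $x_t=\#g[t]$, and let

$$g(t)=\begin{cases}1+\min\{1,f(x_t)\}&\text{if }(\forall y<x_t)[A(\mathbf M(f[t]),f[y],t)=f(y)];\\0&\text{otherwise.}\end{cases}\tag{5}$$

Since $x_t\le t$, the value $g(t)$ is computable from $f[t+1]$. So $\Gamma$ is an operator, and its outputs are ternary. Call $t$ a *release time* of $f$ if $g(t)\ne0$.

Applying the assumption to $\Gamma\circ B$, fix a machine $\mathbf L$ with

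$$\Gamma(\mathcal D)\cup\mathcal Z\subseteq\mathbf{Ex}(\mathbf L).$$

*Step 1: Every $f\in\mathcal D$ has infinitely many release times.*

Let $e$ be the final program of $\mathbf M$ on $f$. If there were only finitely many release times, $x_t$ would have a final value $x$. By Lemma 11(b) with $d=e$, for all large $t$ we have $A(e,f[y],t)=f(y)$ for every $y<x$. By (5), all large $t$ would then be release times, a contradiction.

Since $f$ is binary, the nonzero values of $\Gamma(f)$ are, in order, $1+f(0),1+f(1),\ldots$.

Let $r$ be a recursive function such that program $r(d)$, on input $y$, computes $\varphi_d(0),\varphi_d(1),\ldots$ until it has seen $y+1$ nonzero values, and then outputs the last of them minus one. We have:

(A) If $f\in\mathcal D$ and $\varphi_d=\Gamma(f)$, then $\varphi_{r(d)}=f$.

(B) If $\sigma\subseteq\varphi_d$, then $\varphi_{r(d)}(y)$ is defined for all $y<\#\sigma$.

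*Step 2: One recursive function bounds the pauses for all $f\in\mathcal D$.*

We use the device, familiar from Blum and Blum (1975) and Adleman and Blum (1991), of waiting for either a mind change or a halting computation. For ternary $\sigma$, let $h(\sigma)$ be the least $t\ge|\sigma|$ such that

$$\mathbf L(\sigma0^{t-|\sigma|})\ne\mathbf L(\sigma)\quad\text{or}\quad(\forall y<\#\sigma)[\Phi_{r(\mathbf L(\sigma))}(y)\le t].\tag{6}$$

Such a $t$ exists. If the first alternative never holds, then $\mathbf L(\sigma)$ is the final program of $\mathbf L$ on $\sigma0^\infty\in\mathcal Z$, and so it computes $\sigma0^\infty$. By (B), the second alternative then holds for large $t$. Consequently,

$$H(n)=\max\{h(\sigma)\mid\sigma\in\{0,1,2\}^n\}$$

is a total recursive function with $H(n)\ge n$.

We claim that for each $f\in\mathcal D$ there are $e$ and $m$ such that

$$(\forall n\ge m)\big[\mathbf M(f[n])=e,\text{ and }f\text{ has a release time }t\text{ with }n\le t\le H(n)\big].\tag{7}$$

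Let $g=\Gamma(f)$. Let $e$ be the final program of $\mathbf M$ on $f$, and let $d$ be the final program of $\mathbf L$ on $g$. By (A), both $e$ and $r(d)$ compute $f$. Let $c$ be the constant that Lemma 11(b) provides for this pair. Choose $m\ge c$ such that $\mathbf M(f[n])=e$ and $\mathbf L(g[n])=d$ for all $n\ge m$.

Fix $n\ge m$ and put $t=h(g[n])$, so that $n\le t\le H(n)$. If one of $n,\ldots,t-1$ is a release time, we are done. Otherwise $g[t]=g[n]0^{t-n}$ and $x_t=\#g[n]$. As $\mathbf L(g[t])=\mathbf L(g[n])=d$, the first alternative of (6) fails. Hence $\Phi_{r(d)}(y)\le t$ for all $y<x_t$. By Lemma 11(b), $A(e,f[y],t)=f(y)$ for all these $y$. So $t$ itself is a release time, which proves (7).

*Step 3: A list of total functions containing $\mathcal D$.*

For *arbitrary* $e,m\in N$ we define a function $u_{e,m}$. The search involved resembles that in the gap theorem (Borodin (1972)). Put

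$$n_0=m,\qquad n_{k+1}=H(n_k)+1,\qquad I_k=\{n_k,\ldots,H(n_k)\}.$$

Suppose $\sigma=u_{e,m}[y]$ has been computed. Find the least $k>y$ such that $A(e,\sigma,t)$ has the same value for all $t\in I_k$, and let $u_{e,m}(y)$ be that value.

By Lemma 11(a), the search always ends, whether or not $\varphi_e$ is total. Thus the functions $u_{e,m}$ are total and uniformly recursive.

Now let $f\in\mathcal D$, and take $e,m$ satisfying (7). We show by induction that $u_{e,m}=f$. Assume $u_{e,m}[y]=f[y]$, and let $k>y$ be the number found in computing $u_{e,m}(y)$. By (7), each of $I_0,\ldots,I_k$ contains a release time. A release time $t\in I_k$ therefore has $x_t\ge k>y$. By (5), $A(e,f[y],t)=f(y)$. Since $A(e,f[y],\cdot)$ is constant on $I_k$, it follows that $u_{e,m}(y)=f(y)$.

Hence $\mathcal D\subseteq\{u_{e,m}\mid e,m\in N\}$, and $\mathcal D\in\mathbf{Pex}$. ∎

To obtain Theorem 6, we cut a thick class in two and use each half to supply $\mathcal Z$ for the other.

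PROOF OF THEOREM 6. We already know that $\mathbf{Pex}\subseteq\mathbf{RobEx}$. Suppose that $\mathcal C\in\mathbf{RobEx}$ and that $\Theta_0(\mathcal C)$ is dense. Put

$$\mathrm{side}(f)=\min\{1,\Theta_0(f)(0)\},\qquad\mathcal C_b=\{f\in\mathcal C\mid\mathrm{side}(f)=b\}\quad(b=0,1).$$

Define an operator $\Delta$ as follows. On input $g$, it skips $g(0)$ and reads the remaining values in consecutive pairs. For the pairs $00$, $01$, $10$ it outputs $0$, $1$, $2$, respectively. On meeting any other pair, it outputs zeros from then on.

For each $z\in\mathcal Z$ and each bit $b$, there is a binary string beginning with $b$ all of whose total extensions are mapped by $\Delta$ to $z$. By density,

$$\mathcal Z\subseteq\Delta(\Theta_0(\mathcal C_b))\qquad(b=0,1).$$

Fix $b$ and an arbitrary operator $\Theta$. Define an operator $\Theta'$ by

$$\Theta'(f)=\begin{cases}\Theta(f)&\text{if }\mathrm{side}(f)=b;\\\Delta(\Theta_0(f))&\text{otherwise.}\end{cases}$$

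Then $\Theta(\mathcal C_b)\cup\mathcal Z\subseteq\Theta'(\mathcal C)\in\mathbf{Ex}$. By Theorem 8, $\mathcal C_b\in\mathbf{Pex}$. Hence $\mathcal C=\mathcal C_0\cup\mathcal C_1\in\mathbf{Pex}$. ∎

## 4 Robust Strong Separation for Thin Classes

We next show that thickness is the only obstacle.

**Theorem 12** *For every thin $\mathcal C\in\mathbf{RobEx}$, there is a $\mathcal C'\supseteq\mathcal C$ in $\mathbf{RobEx}-\mathbf{Tex}$.*

Since supersets of thick classes are thick, Theorems 6 and 12 give the boundary announced in (4).

**Corollary 13** *For $\mathcal C\in\mathbf{RobEx}$, the following are equivalent.*

(a) *$\mathcal C$ is thin.*

(b) $(\exists\mathcal C'\supseteq\mathcal C)[\mathcal C'\in\mathbf{RobEx}-\mathbf{Tex}]$.

(c) $(\exists\mathcal C'\supseteq\mathcal C)[\mathcal C'\in\mathbf{RobEx}-\mathbf{Pex}]$.

Case, Chen and Jain recommend tolerating intermediate conjectures that compute partial functions. Corollary 13 says when this recommendation pays off robustly: exactly when the class one has to keep is thin.

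The new functions will be drawn from a descending sequence of classes of the following kind.

**Definition 14** A nonempty class $\mathcal F$ is *ample* iff $\mathrm{Init}(\mathcal F)$ is r.e. and there is a partial recursive $p$, defined on all of $\mathrm{Init}(\mathcal F)\times N$, such that whenever $\sigma\in\mathrm{Init}(\mathcal F)$ and $\varphi_e$ is total,

$$\varphi_{p(\sigma,e)}\in\mathcal F|\sigma\qquad\text{and}\qquad\varphi_{p(\sigma,e)}=^*\varphi_e.$$

The class $\mathcal R$ is ample. If $\mathcal F$ is ample and $\sigma\in\mathrm{Init}(\mathcal F)$, then $\mathcal F|\sigma$ is ample. Indeed, its initial segments are the $\tau\in\mathrm{Init}(\mathcal F)$ compatible with $\sigma$, and one can apply $p$ to the longer of $\sigma$ and $\tau$.

**Lemma 15** *No ample class is in $\mathbf{Tex}$.*

PROOF. Suppose $\mathbf M$ $\mathbf{Tex}$-identifies the ample class $\mathcal F$. The programs $\mathbf M(\sigma)$, for $\sigma\in\mathrm{Init}(\mathcal F)$, give a uniformly recursive list $u_0,u_1,\ldots$ of total functions containing $\mathcal F$. The recursive function $x\mapsto1+\max_{i\le x}u_i(x)$ then has no finite variant in $\mathcal F$. This contradicts ampleness. ∎

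**Lemma 16** *Suppose $\mathcal C$ is thin, $\Theta(\mathcal C)\in\mathbf{Ex}$, and $\mathcal F$ is ample. Then there is an ample $\mathcal F'\subseteq\mathcal F$ with $\Theta(\mathcal C\cup\mathcal F')\in\mathbf{Ex}$.*

PROOF. Let $P=\mathrm{Init}(\mathcal F)$, and let $p$ be as in Definition 14.

*Case 1:* For some $\sigma\in P$, the operator $\Theta$ is constant on $\mathcal F|\sigma$.

Take $\mathcal F'=\mathcal F|\sigma$. This adds at most one recursive function to $\Theta(\mathcal C)$.

*Case 2:* There is no such $\sigma$.

Then each $\sigma\in P$ has extensions $s_0(\sigma),s_1(\sigma)\in P$ with

$$\Theta(s_0(\sigma))\perp\Theta(s_1(\sigma)).$$

Since $P$ is r.e., these extensions can be found effectively.

Let $T$ map the empty string to itself, and put $T(\alpha i)=s_i(T(\alpha))$ for $i=0,1$. Then $\alpha\mapsto\Theta(T(\alpha))$ is a recursive perfect tree. As $\Theta(\mathcal C)$ is thin, Proposition 5(a) provides a string $\tau_0=T(\alpha)\in P$ such that

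$$\text{no member of }\Theta(\mathcal C)\text{ extends }\Theta(\tau_0).\tag{8}$$

It now suffices to find an ample $\mathcal F'\subseteq\mathcal F|\tau_0$ with $\Theta(\mathcal F')\in\mathbf{Ex}$. By (8), a machine for the union can then test whether its input extends $\Theta(\tau_0)$ and run the appropriate learner.

For $\tau\in P$ and $e\in N$, put

$$a(\tau,e)=s_1(s_0^e(\tau)),\qquad g_{\tau,e}=\varphi_{p(a(\tau,e),e)},$$

where $s_0^e$ is the $e$-fold iterate of $s_0$. By the choice of $s_0$ and $s_1$:

(A) For fixed $\tau$, the strings $a(\tau,e)$ extend $\tau$ and have pairwise incompatible $\Theta$-images.

Uniformly in $\tau$ and $e$, we enumerate strings $b(\tau,e,k)$ in stages. Let $n_0=|a(\tau,e)|$, and start with stage $0$.

> Begin stage $k$
>
> 1. Search for $n>n_k$ and $\beta\in P$ such that $g_{\tau,e}$ is defined on all $x<n$, $\;a(\tau,e)\subseteq g_{\tau,e}[n_k]\subseteq\beta$, and $\Theta(\beta)\perp\Theta(g_{\tau,e}[n])$.
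> 2. If the search succeeds, put $b(\tau,e,k)=\beta$ and $n_{k+1}=n$, and go to stage $k+1$.
>
> End stage $k$

If $k<k'$ and $b(\tau,e,k')$ is defined, then it extends $g_{\tau,e}[n_{k+1}]$. Therefore:

(B) For fixed $\tau$ and $e$, the defined strings $b(\tau,e,k)$ extend $a(\tau,e)$ and have pairwise incompatible $\Theta$-images.

Suppose $\varphi_e$ is total, so that $g_{\tau,e}\in\mathcal F$. At least one of $s_0(g_{\tau,e}[n_k])$ and $s_1(g_{\tau,e}[n_k])$ has a $\Theta$-image that is not an initial segment of $\Theta(g_{\tau,e})$. So the search in each stage $k$ succeeds. This gives:

(C) If $\varphi_e$ is total, then every initial segment of $g_{\tau,e}$ is extended by some $b(\tau,e,k)$, and no $\Theta(b(\tau,e,k))$ is an initial segment of $\Theta(g_{\tau,e})$.

Let $W$ be the least set that contains $\tau_0$ and that contains, along with any $\tau$, every defined $b(\tau,e,k)$. It is an r.e. subset of $P$. Put

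$$\mathcal F'=\{g_{\tau,e}\mid\tau\in W\text{ and }\varphi_e\text{ is total}\}\subseteq\mathcal F|\tau_0.$$

By (C), every member of $\mathrm{Init}(\mathcal F')$ has an extension in $W$. Conversely, each $\tau\in W$ is an initial segment of $g_{\tau,e}$ for any total $\varphi_e$. Thus $\mathrm{Init}(\mathcal F')$ consists of the initial segments of members of $W$, and it is r.e. Given $\sigma\in\mathrm{Init}(\mathcal F')$ and $e$, search for an extension $\tau\in W$ of $\sigma$ and return $p(a(\tau,e),e)$. This shows that $\mathcal F'$ is ample.

It remains to learn $\Theta(\mathcal F')$. On input $G$, set $\tau=\tau_0$ and proceed as follows.

> 1. Search for $e$ with $\Theta(a(\tau,e))\subseteq G$.
> 2. Conjecture a program which computes $\Theta(g_{\tau,e})$ if $g_{\tau,e}$ is total.
> 3. Search for $k$ such that $b(\tau,e,k)$ is defined and $\Theta(b(\tau,e,k))\subseteq G$. If one is found, replace $\tau$ by $b(\tau,e,k)$ and return to step 1.

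Let $G\in\Theta(\mathcal F')$. Then $G=\Theta(g_{\tau_l,e_l})$, where $\varphi_{e_l}$ is total and there is a chain

$$\tau_{i+1}=b(\tau_i,e_i,k_i)\qquad(i<l).$$

All the strings $\tau_i$ and $a(\tau_i,e_i)$, for $i\le l$, are initial segments of $g_{\tau_l,e_l}$. So their $\Theta$-images are initial segments of $G$. By (A) and (B), each search has at most one answer. The procedure therefore finds $e_0,k_0,e_1,k_1,\ldots,e_l$ in turn, and then conjectures a program for $G$. By (C), the next search never succeeds, so this conjecture is final. ∎

PROOF OF THEOREM 12. List all operators as $\Theta_0,\Theta_1,\ldots$ and all machines as $\mathbf M_0,\mathbf M_1,\ldots$. These lists need not be effective. Repeated use of Lemma 16 gives ample classes

$$\mathcal R\supseteq\mathcal F_0\supseteq\mathcal F_1\supseteq\cdots\qquad\text{with}\qquad\Theta_j(\mathcal C\cup\mathcal F_j)\in\mathbf{Ex}.$$

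By Lemma 15, choose $f_j\in\mathcal F_j-\mathbf{Tex}(\mathbf M_j)$. Let $\mathcal C'=\mathcal C\cup\{f_j\mid j\in N\}$. Then $\mathcal C'\notin\mathbf{Tex}$. For each $j$,

$$\Theta_j(\mathcal C')\subseteq\Theta_j(\mathcal C\cup\mathcal F_j)\cup\{\Theta_j(f_i)\mid i<j\}.$$

The right-hand side is a finite enlargement of a class in $\mathbf{Ex}$. Hence $\mathcal C'\in\mathbf{RobEx}$. ∎

## 5 A Further Result on Robust Strong Separation

Thickness is no obstacle once a final program is not required. The following is a robust form of Theorem 12 of Case, Chen and Jain (1992).

**Theorem 17** $(\exists\mathcal S\notin\mathbf{Ex}^*)(\forall\Theta)(\forall\mathbf M)(\exists\mathbf M')[\Theta(\mathcal S)\cup\mathbf{Bc}(\mathbf M)\subseteq\mathbf{Bc}(\mathbf M')]$.

**Corollary 18** $(\forall\mathcal C\in\mathbf{RobEx}^*)(\exists\mathcal C'\supseteq\mathcal C)[\mathcal C'\in\mathbf{RobBc}-\mathbf{Ex}^*]$.

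So a designer who wants a robust improvement on a general purpose $\mathbf{Ex}$-learner should consider giving up syntactic convergence. By Corollary 7, tolerating partial conjectures or finitely many errors will not suffice.

The proof combines known ingredients: the one-anomaly diagonalization of Case and Smith (1983), classes accumulating at a single function as in Fulk (1990) and Jain (1999), and trees with finitely many branches as in Ott and Stephan (2002). What is added is that the resulting images can be adjoined to an arbitrary learner.

PROOF OF THEOREM 17. Let $\mathbf M_0,\mathbf M_1,\ldots$ be a recursive list of machines such that every class in $\mathbf{Ex}$ is identified by one of them. Such a list is obtained by step-bounded simulation of all learning procedures.

We define binary partial recursive functions $\psi_i$, uniformly in $i$. Start with $\sigma=0^i1$, and make $\psi_i$ extend $\sigma$. In each stage, put $x=|\sigma|$ and do the following for $t=0,1,2,\ldots$.

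> If $\mathbf M_i(\sigma b0^t)\ne\mathbf M_i(\sigma)$ for some bit $b$, then take the least such $b$, put $\psi_i(x)=b$, replace $\sigma$ by $\sigma b0^t$, and begin the next stage. Otherwise put $\psi_i(x+t+1)=0$.

If every stage ends, then $\psi_i$ is total and $\mathbf M_i$ diverges on it. If some stage does not end, then $\psi_i$ is undefined at exactly one point, and $\mathbf M_i$ converges to the same program on both binary completions. Hence

$$\mathcal K=\{0^\infty\}\cup\{f\mid f\text{ is total and binary, and }(\exists i)[\psi_i\subseteq f]\}$$

is a class of recursive functions outside $\mathbf{Ex}$. By Theorem 3(c), it has an image $\mathcal S\notin\mathbf{Ex}^*$. Images of $\mathcal S$ are images of $\mathcal K$. So, given $\Theta$ and $\mathbf M$, it suffices to $\mathbf{Bc}$-identify $\Theta(\mathcal K)\cup\mathbf{Bc}(\mathbf M)$.

Let $Q$ consist of the strings $0^n$, together with those binary $\tau\supseteq0^i1$, for $i\in N$, that do not contradict the part of $\psi_i$ enumerated in $|\tau|$ steps. Then $Q$ is a decidable tree whose infinite branches are exactly the members of $\mathcal K$. For any string $\sigma$, put

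$$Q_\sigma=\{\tau\in Q\mid\Theta(\tau)\text{ is compatible with }\sigma\}.$$

This is a decidable tree whose infinite branches are the $f\in\mathcal K$ with $\sigma\subseteq\Theta(f)$.

Let $w(\sigma)$ be the following program. On input $x$, it searches for a nonempty level of $Q_\sigma$ on which the values $\Theta(\tau)(x)$ are all defined and equal, and it outputs their common value. Define

$$\mathbf M'(\sigma)=\begin{cases}\text{a fixed program for }\Theta(0^\infty)&\text{if }\sigma\subseteq\Theta(0^\infty);\\ w(\sigma)&\text{if }\sigma\not\subseteq\Theta(0^\infty)\text{ and }Q_\sigma\text{ has a string of length }|\sigma|;\\\mathbf M(\sigma)&\text{otherwise.}\end{cases}$$

This machine identifies $\Theta(0^\infty)$. Consider any other input $g$.

*Case 1:* $g\notin\Theta(\mathcal K)$.

The strings $\tau\in Q$ for which $\Theta(\tau)$ is compatible with $g[|\tau|]$ form a binary tree with no infinite branch. By König's lemma this tree is finite. Hence $\mathbf M'(g[n])=\mathbf M(g[n])$ for all large $n$, and $g\in\mathbf{Bc}(\mathbf M)$ implies $g\in\mathbf{Bc}(\mathbf M')$.

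*Case 2:* $g\in\Theta(\mathcal K)$.

Choose $k$ with $\Theta(0^k)\not\subseteq g$. At most $2k$ members of $\mathcal K$ fail to extend $0^k$. Hence, for all large $n$, $g$ is the only member of $\Theta(\mathcal K)$ that extends $g[n]$. Fix such an $n$. The tree $Q_{g[n]}$ has an infinite branch, and $\Theta$ maps all its infinite branches to $g$. In particular, $\mathbf M'(g[n])=w(g[n])$.

Fix $x$. Because an infinite branch meets every level, any value that $w(g[n])$ outputs on $x$ equals $g(x)$. The strings $\tau\in Q_{g[n]}$ for which $\Theta(\tau)(x)$ is undefined or different from $g(x)$ form a binary tree with no infinite branch. This tree is finite, so $w(g[n])$ halts on $x$. Thus $w(g[n])$ computes $g$, and $g\in\mathbf{Bc}(\mathbf M')$. ∎

Taking $\mathcal C=\mathcal Z$ in Corollary 18 shows that $\mathbf{Ex}^*$ cannot be replaced by $\mathbf{Bc}$ in Corollary 7. We leave open the problem of characterizing the dense classes in $\mathbf{RobBc}$.

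## References

Adleman, L. and Blum, M. (1991). Inductive inference and unsolvability. *Journal of Symbolic Logic*, *56*, 891–900.

Bārzdiņš, J. (1974). Two theorems on the limiting synthesis of functions. In *Theory of Algorithms and Programs*, Latvian State University, Riga, *210*, 82–88. In Russian.

Blum, L. and Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control*, *28*, 125–155.

Blum, M. (1967). A machine-independent theory of the complexity of recursive functions. *Journal of the ACM*, *14*, 322–336.

Borodin, A. (1972). Computational complexity and the existence of complexity gaps. *Journal of the ACM*, *19*, 158–174.

Case, J., Chen, K.-J., and Jain, S. (1992). Strong separation of learning classes. *Journal of Experimental and Theoretical Artificial Intelligence*, *4*, 281–293.

Case, J., Jain, S., Stephan, F., and Wiehagen, R. (2004). Robust learning – rich and poor. *Journal of Computer and System Sciences*, *69*, 123–165.

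Case, J. and Ngo Manguelle, S. (1979). Refinements of inductive inference by Popperian machines. Technical Report 152, SUNY/Buffalo.

Case, J. and Smith, C. (1983). Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, *25*, 193–220.

Fulk, M. (1990). Robust separations in inductive inference. In *Proceedings of the 31st Annual Symposium on Foundations of Computer Science*, 405–410. Journal version: *Journal of Symbolic Logic*, *76* (2011), 368–376.

Gold, E. M. (1967). Language identification in the limit. *Information and Control*, *10*, 447–474.

Jain, S. (1999). Robust behaviorally correct learning. *Information and Computation*, *153*, 238–248.

Jain, S., Kötzing, T., and Stephan, F. (2016). Enlarging learnable classes. *Information and Computation*, *251*, 194–207.

Jain, S., Smith, C., and Wiehagen, R. (2001). Robust learning is rich. *Journal of Computer and System Sciences*, *62*, 178–212.

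Jain, S. and Stephan, F. (2003). A tour of robust learning. In S. B. Cooper and S. S. Goncharov (Eds.), *Computability and Models*. Kluwer.

Ott, M. and Stephan, F. (2002). Avoiding coding tricks by hyperrobust learning. *Theoretical Computer Science*, *284*, 161–180.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability.* McGraw Hill, New York.

Stephan, F. and Zeugmann, T. (1999). On the uniform learnability of approximations to non-recursive functions. In *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence 1720. Springer-Verlag.

Zeugmann, T. (1986). On Bārzdiņš' conjecture. In *Analogical and Inductive Inference*, Lecture Notes in Computer Science 265, 220–227. Springer-Verlag.
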